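\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mnpq}[4]{\langle #1,#2,#3\rangle=#4}

\title{A Pigeonhole Proof of the Communication Lower Bounds for\\
Fast Rectangular Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ballard, Demmel, Holtz, Lipshitz, and Schwartz proved communication lower bounds for recursive rectangular matrix multiplication algorithms executed without recomputation. Their bounds apply when the base case has a connected decoding graph, or a connected encoding graph with no multiply-copied inputs. We give a short proof of both bounds under the same assumptions. Its core is a one-paragraph induction that uses only the pigeonhole principle. It needs no edge expansion, no path routing, and no partition of the computation into segments. The proof also removes the polylogarithmic factor that was lost in the encoding case.
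\end{abstract}

\section{Introduction}

Moving a word between levels of a memory hierarchy usually costs far more than an arithmetic operation. It is therefore useful to know how few words an algorithm can move when its operations are ordered as well as possible. Hong and Kung \cite{HK81} answered this question for classical matrix multiplication, and Irony, Toledo, and Tiskin \cite{ITT04} gave a geometric proof that extends to parallel machines.

For fast algorithms such as Strassen's \cite{Strassen69}, the first answer was obtained by Ballard, Demmel, Holtz, and Schwartz \cite{BDHS12}, from the edge expansion of the computational directed acyclic graph (\emph{CDAG}). Ballard, Demmel, Holtz, Lipshitz, and Schwartz \cite{BDHLS12} carried that analysis over to rectangular algorithms. Here we reprove their two main theorems by an elementary argument.

\subsection{Live values and communication}

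The proof in \cite{BDHLS12} cuts an execution into segments and bounds the boundary of each segment. To do so it estimates the expansion of a recursive graph, by comparing densities across the levels of the graph and along an auxiliary tree, and then passes to the expansion of small sets. Encoding graphs have unbounded degree and require a further relaxation, which costs a polylogarithmic factor.

Two simpler approaches have appeared since. Scott, Holtz, and Schwartz \cite{SHS15} replace expansion by path routing. They construct paths between the inputs and outputs of each small subcomputation, bound the congestion of these paths, and count the paths that leave each segment. Scott \cite{Scott15} extends the method to rectangular recursive steps, with bounds that are optimal for square and nearly square steps. Bilardi and De Stefani \cite{BD17} treat square algorithms by charging one fast memory's worth of communication to each of many disjoint subproblems. They use Grigoriev's flow to show that the outputs of these subproblems have no small dominator set. That property fails for products with a small inner dimension, since a subproblem then has far fewer inputs than outputs. This is a case in which the bound of \cite{BDHLS12} is tight.

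We also work with disjoint subproblems, but we examine each of them at a single moment. At that moment many of its values are \emph{live}: already computed and still needed. The step from live values to communication is known; it is the wavefront and decomposition method of Elango et al.\ \cite{Elango14}. We also borrow from \cite{BDHS12} the observation that a connected copy of the base graph either lies on one side of a cut or contains a cut edge.

Our contribution is Lemma~\ref{lem:main}, which produces the live values. Its closest precursor is the routing argument for Strassen's decoding graph in \cite{SHS15}. Where that argument builds a family of paths and averages over it, we descend into one subproblem with few live values and apply induction.

\subsection{Fast rectangular matrix multiplication}

We write $\mnpq mnpq$ for a bilinear algorithm, the \emph{base case}, that multiplies an $m\times n$ matrix $A$ by an $n\times p$ matrix $B$ with $q$ multiplications. It \emph{encodes} each of $A$ and $B$ as $q$ linear combinations, multiplies these in pairs, and \emph{decodes} the entries of $C=AB$ from the products. Applying it to blocks for $t$ levels of recursion gives the algorithm $\mnpq{m^t}{n^t}{p^t}{q^t}$. Examples are the algorithm of Hopcroft and Kerr \cite{HopcroftKerr71} and the approximate algorithm of Bini et al.\ \cite{Bini79}. Constants in asymptotic notation depend only on the base case.

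\subsection{Communication model}

The model is that of \cite{BDHLS12}. There is a fast memory of $M$ words and an unbounded slow memory, and an operation requires its operands to be in fast memory. The inputs start in slow memory, and the outputs must end there. An \emph{execution} performs each operation of the CDAG exactly once, in any order that respects the dependencies. In particular, nothing is recomputed. Its communication cost $W$ is the number of words read from or written to slow memory.

\subsection{The communication costs of rectangular matrix multiplication}

Both theorems concern executions of $\mnpq{m^t}{n^t}{p^t}{q^t}$ in this model. The graphs that they mention are defined in Section~\ref{sec:graph}.

\begin{theorem}\label{thm:dec}
Suppose that the base case has a connected decoding graph, with $N=mp\ge2$ outputs. Then every execution has
\[
W=\Omega\left(\frac{q^t}{M^{\log_{mp}q-1}}\right).
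\]
The bound is tight when $n\le\min\{m,p\}$ and $q>N$.
\end{theorem}

\begin{theorem}\label{thm:enc}
Suppose that one of the encoding graphs of the base case is connected and has no multiply-copied inputs. Let $N\ge2$ be its number of inputs, so that $N=mn$ or $N=np$. Then every execution has
\[
W=\Omega\left(\frac{q^t}{M^{\log_{N}q-1}}\right).
\]
The bound is tight when $N=\max\{mn,np,mp\}$ and $q>N$.
\end{theorem}

Theorem~\ref{thm:dec} is Theorem~1 of \cite{BDHLS12}. Theorem~\ref{thm:enc} improves Theorem~2 of that paper by a factor of $t^{\log_Nq}$. \emph{Tight} means attained up to a constant factor for all $M$ between a constant and $N^t$. For larger $M$ the optimal cost in these cases is $\Theta(N^t)$, the size of the data. The condition $q>N$ concerns only tightness, and it is implicit in \cite{BDHLS12}.\footnote{The recurrence in Section~2.3 of \cite{BDHLS12} has the stated solution only under this condition, and the condition cannot be dropped. The outer product $\mnpq212{4}$ can be computed from the products $(a_1\pm a_2)(b_1\pm b_2)$ so that the decoding graph of the algorithm is the FFT graph on $4^t$ points. For fixed $M$, that graph requires $\Omega(t4^t)$ words of communication \cite{HK81}, which exceeds $O(4^t)$.}

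\subsection{Paper organization}

Section~\ref{sec:prelim} fixes notation and recalls the matching upper bound. Section~\ref{sec:live} relates communication to live vertices. Section~\ref{sec:proof} proves the two lower bounds together, and then extends them to some disconnected and hybrid algorithms. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{The computational graph}\label{sec:graph}

The CDAG has one vertex for each input and each operation, and an edge from each operand to the operation that uses it. Connectivity always refers to the underlying undirected graph. The base case has two encoding graphs, which compute the linear combinations of $A$ and of $B$, and a decoding graph, which computes $C$ from the products.

Fix one of these three graphs and call it $G_1$. Let $N$ be the number of entries of the corresponding matrix. Then $G_1$ has $N$ vertices that hold these entries, and one \emph{port} for each of the $q$ multiplications. A port is an output if $G_1$ is an encoding graph, and an input if $G_1$ is the decoding graph. There may also be intermediate vertices.

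An output of an encoding graph that merely copies an input is the same vertex as that input. The graph has \emph{no multiply-copied inputs} if no input serves as two outputs, which means that its $q$ ports are distinct vertices. The ports of the decoding graph are always distinct. So the hypotheses of both theorems say the same thing:
\begin{equation}\label{eq:hyp}
\text{$G_1$ is connected and its $q$ ports are distinct.}
\end{equation}

We always have $q\ge N$. Indeed, the $q$ products span the linearly independent entries of $C$, and the $q$ linear combinations of $A$ (or of $B$) determine that matrix. Since every input must be read and every output written, we also have
\begin{equation}\label{eq:trivial}
W\ge N^t.
\end{equation}

\subsection{Matching sequential algorithm}

The usual depth-first execution gives the upper bound, as in \cite{BDHLS12}.

\begin{proposition}\label{prop:upper}
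Let $N=\max\{mn,np,mp\}\ge2$ and suppose that $q>N$. If $M$ is at least a suitable constant, then some execution has $W=O\bigl(N^t+q^t/M^{\log_Nq-1}\bigr)$.
\end{proposition}

\begin{proof}
Run the recursive calls one after another. A call with $j$ levels of recursion needs $O(N^j)$ words besides the space of one subcall, and hence at most $aN^j$ words in all, for a constant $a$. Let $k\le t$ be largest with $aN^k\le M$. Each call with $k$ levels runs inside fast memory and moves $O(N^k)$ words. Each call with $j>k$ levels performs its own $O(N^j)$ operations at a constant cost apiece. As $q>N$, the total is
\[
O\Bigl(\sum_{j=k}^t q^{t-j}N^j\Bigr)=O(q^{t-k}N^k).
\]
Either $k=t$ or $N^k=\Theta(M)$, and these two cases give the two terms.
\end{proof}

For $M\le N^t$ the second term dominates. The tightness claims therefore follow from the lower bounds, to which we now turn.

\section{Communication Cost and Live Vertices}\label{sec:live}

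Fix an execution. List the inputs in any order, followed by the operations in the order performed. A \emph{moment} is an initial part of this list. At a given moment, color the vertices in that part black and all others white. A vertex is \emph{live} if it is black and has an edge to a white vertex. No edge goes from white to black, so
\begin{equation}\label{eq:mono}
\text{a connected subgraph with no live vertex is monochromatic.}
\end{equation}

\begin{lemma}[cf.\ \cite{Elango14}]\label{lem:live}
Suppose that the CDAG has $\nu$ vertex-disjoint subgraphs, each of which contains at least $2M$ live vertices at some moment. The moments may differ. Then $W\ge\nu M$.
\end{lemma}

\begin{proof}
Take one of the subgraphs and its moment. Consider the machine just after the last black operation, or at the start if there is none. At least $M$ live vertices of the subgraph are not in fast memory. Each is needed later and cannot be recomputed, so it must be read. Different subgraphs account for reads of different vertices.
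\end{proof}

\section{Separation Properties of Fast Rectangular Matrix Multiplication Algorithms}\label{sec:proof}

\subsection{The computational graph for $\mnpq{m^t}{n^t}{p^t}{q^t}$}

Let $G_k$ be the encoding or decoding graph that corresponds to $G_1$ after $k$ levels of recursion. Its \emph{terminals} are the $N^k$ vertices that hold the entries of the chosen matrix. The graph $G_0$ is a single terminal.

For $k\ge1$, the algorithm splits the matrix into $N$ blocks, makes $q$ recursive calls, and adds blocks entry by entry. Thus $G_k$ is the union of $q$ copies of $G_{k-1}$, its \emph{children}, and $N^{k-1}$ copies of $G_1$, its \emph{gadgets}. There is one gadget for each position in a block. It contains the $N$ terminals of $G_k$ in that position, and its $j$th port is the terminal of the $j$th child in that position. When the ports are distinct, this description gives the following facts.
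\begin{enumerate}
\item[(a)] The gadgets are vertex-disjoint, and they partition the terminals of $G_k$ into sets of size $N$.
\item[(b)] Each gadget contains exactly one terminal of each child.
\item[(c)] The children are vertex-disjoint.
\end{enumerate}
For (c), note that the children have different terminals, and that every other vertex of a child is an operation of that recursive call alone. A terminal of a child may also be a terminal of $G_k$; this does no harm.

\subsection{Proof of the lower bounds}

Put $c=N(N+1)$.

\begin{lemma}\label{lem:main}
Assume \eqref{eq:hyp} and $q>N$, and let $L\ge0$ be real. If at some moment a copy of $G_k$ contains at most $L$ live vertices, then all but at most $cL$ of its terminals have the same color.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ there is only one terminal. For $k\ge1$ there are at least $N+1$ disjoint children, so one of them contains at most $L/(N+1)$ live vertices. By induction, all of its terminals have one color $\chi$, with at most $cL/(N+1)=NL$ exceptions. Discard every gadget that contains one of these exceptions or a live vertex. The gadgets are disjoint, so at most $NL+L$ are discarded. Each remaining gadget is monochromatic by \eqref{eq:mono}, and its color is $\chi$ by (b). So only terminals in discarded gadgets can have the other color, and by (a) there are at most $N(NL+L)=cL$ of these.
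\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:dec} and~\ref{thm:enc}]
Let $\alpha=\log_Nq$. If $q=N$, the claim is \eqref{eq:trivial}, so assume $q>N$. Choose $k$ with
\[
4cM\le N^k<4cNM .
\]
If $k>t$, then $N^t<4cM$, and \eqref{eq:trivial} gives $W\ge N^t=q^t/(N^t)^{\alpha-1}\ge q^t/(4cM)^{\alpha-1}$.

If $k\le t$, then by (c) the graph $G_t$ contains $q^{t-k}$ disjoint copies of $G_k$. For each copy, take a moment at which exactly $2cM$ of its terminals are black. At least $2cM$ are then white, so by Lemma~\ref{lem:main} the copy contains at least $2M$ live vertices. Lemma~\ref{lem:live} now gives
\[
W\ \ge\ q^{t-k}M\ =\ \frac{q^tM}{(N^k)^{\alpha}}\ \ge\ \frac{1}{(4cN)^{\alpha}}\cdot\frac{q^t}{M^{\alpha-1}} .\qedhere
\]
\end{proof}

No bound on vertex degrees was used. This is why encoding graphs need no separate treatment and lose no factor depending on $t$.

\subsection{Disconnected graphs and hybrid algorithms}

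The proof of Lemma~\ref{lem:main} uses only (a)--(c), the connectivity of the gadgets, and $q>N$, one level at a time. The base graph may therefore change during the recursion. The first consequence recovers the two corollaries of \cite{BDHLS12} on disconnected graphs, again without a polylogarithmic loss.

\begin{corollary}\label{cor:disc}
Suppose that $G_1$ has distinct ports and consists of $X$ connected components, each with $q/X$ ports and $N/X\ge2$ matrix entries. Then
\[
W=\Omega\left(\frac{q^t}{M^{\log_{N/X}(q/X)-1}}\right).
\]
\end{corollary}

\begin{proof}
Put $N'=N/X$, $q'=q/X$, $c'=N'(N'+1)$, and $\beta=\log_{N'}q'$. We split $G_j$ into $X^j$ disjoint \emph{pieces}, starting with the single piece $G_0$. A component $x$ of $G_1$ and a piece $z$ of $G_{j-1}$ determine a piece of $G_j$. It consists of the copies of $z$ in the $q'$ children attached to $x$, together with the copy of $x$ in each gadget that meets them. The pieces satisfy (a)--(c) with parameters $N',q'$ and connected gadgets. So if $q'>N'$, Lemma~\ref{lem:main} holds for them with the constant $c'$.

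Choose $k$ with $4c'M\le (N')^k<4c'N'M$. If $k>t$ or $q'=N'$, then the bound $W\ge N^t=q^t/((N')^t)^{\beta-1}$ suffices. Otherwise $G_t$ contains $q^{t-k}X^k=q^t/(q')^k$ disjoint pieces with $(N')^k$ terminals each. As before, each has at least $2M$ live vertices at some moment. Hence $W\ge q^tM/(q')^k=\Omega(q^t/M^{\beta-1})$.
\end{proof}

The second consequence concerns arbitrary mixtures of base cases, which were left open in \cite{BDHLS12}. Other bounds for hybrid algorithms appear in \cite{Scott15,DeStefani19}.

\begin{corollary}\label{cor:hybrid}
Suppose that the recursion continues down to scalars, and that each call chooses its base case from a finite list. Fix one of $A,B,C$, and suppose that the corresponding graph of every listed base case satisfies \eqref{eq:hyp} and $q>N$. Let $c$ be the largest value of $N(N+1)$ on the list. If there are $\nu$ calls, none nested in another, in each of which that matrix has at least $4cM$ entries, then $W\ge\nu M$.
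\end{corollary}

\begin{proof}
Prove Lemma~\ref{lem:main} by induction on the recursion tree. Its final count becomes $N\bigl(cL/(N+1)+L\bigr)$, which is at most $cL$ because $c\ge N(N+1)$. The graphs of the $\nu$ calls are disjoint by (c). Each has at least $2M$ live vertices when exactly $2cM$ of its terminals are black, so Lemma~\ref{lem:live} applies.
\end{proof}

\section{The Communication Costs of Some Rectangular Matrix Multiplication Algorithms}\label{sec:examples}

Table~1 of \cite{BDHLS12} lists seven variants of the algorithms of Bini et al.\ and Hopcroft--Kerr whose cost was determined only up to a polylogarithmic factor. In each of them, a largest matrix has a connected encoding graph with no multiply-copied inputs. Theorem~\ref{thm:enc} therefore determines their cost up to a constant factor, as shown in Table~\ref{tab:examples}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
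\begin{tabular}{|l|l|l|c|c|}
\hline
Algorithm & Base case & Disconnected graph & $N$ & Optimal cost\\
\hline\hline
Bini et al. & $\mnpq322{10}$ & decoding & 6 & $\Theta(10^t/M^{\log_610-1})$\\
 & $\mnpq223{10}$ & decoding & 6 & $\Theta(10^t/M^{\log_610-1})$\\
 & $\mnpq232{10}$ & encoding of $A$ & 6 & $\Theta(10^t/M^{\log_610-1})$\\
 & $\mnpq232{10}$ & encoding of $B$ & 6 & $\Theta(10^t/M^{\log_610-1})$\\
\hline
Hopcroft--Kerr & $\mnpq332{15}$ & none & 9 & $\Theta(15^t/M^{\log_915-1})$\\
 & $\mnpq233{15}$ & none & 9 & $\Theta(15^t/M^{\log_915-1})$\\
 & $\mnpq696{225}$ & none & 54 & $\Theta(225^t/M^{\log_{54}225-1})$\\
\hline
\end{tabular}
\caption{Communication costs without recomputation, for $M$ between a constant and $N^t$.}
\label{tab:examples}
\end{table}

\section{Discussion and Open Problems}\label{sec:discussion}

The encoding and decoding bounds have the same cause. A few live values cannot separate the terminals of a subproblem into two large parts, so every sufficiently large subproblem overflows fast memory at some moment.

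The argument has limits. Lemma~\ref{lem:live} relies on the absence of recomputation, whereas \cite{BD17,DeStefani19} allow recomputation for certain square algorithms. We do not know whether Theorem~\ref{thm:dec} survives recomputation when $n<\min\{m,p\}$. Our bounds also concern a fixed CDAG and a sequential machine. Bounds that allow the linear combinations to be reorganized are studied in \cite{JZS21}. Finally, when the graph of the largest matrix is disconnected, Corollary~\ref{cor:disc} can leave a gap to Proposition~\ref{prop:upper}, and we do not close it.

\end{document}
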